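# CERTIFYING ROBUSTNESS AT THE OPTIMAL SAMPLING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing certificates can be tested sequentially by betting, but the known cost bounds for tests that use the whole score distribution are asymptotic. We determine the minimax cost of sequential certification up to an additive constant. Let $K(P)$ be the Kullback–Leibler divergence from the score law $P$ to the laws that a non-robust model can produce. Among procedures with false-certification probability at most $\alpha$, the optimal worst-case value of $K(P)$ times the expected number of evaluations, over all laws with $K(P)\ge\kappa$, is

$$\Lambda+\tfrac12\log\Lambda+O(1),\qquad \Lambda=\log(1/\alpha)+\log\log(1/\kappa).$$

This holds uniformly for small $\alpha$ and $\kappa$ with $\alpha\log\log(1/\kappa)\le1$. The optimal test uses no grid or working law and assumes no regularity of $P$. Its validity rests on a distribution-free crossing bound: choosing the best of an infinite-dimensional family of bets in hindsight costs only a constant factor more than choosing one parameter. The same boundary gives anytime-valid certified radii.

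## 1 INTRODUCTION

Randomized smoothing certifies a prediction from the scores that a model assigns to noisy copies of an input. Each score costs a forward pass, so a certifier should stop as early as it safely can.

*Certifying Robustness by Betting* (Anonymous, 2026) constructs anytime-valid tests for the mean (NP), mean–variance (VC) and discretized-CDF certificates. Its Prop. 1 gives validity. For VC and CDF, its efficiency guarantee is Prop. 7: a witness $U$ and a stake chosen *at the true law* satisfy, almost surely,

$$\limsup_{\alpha\downarrow0}\frac{T_\alpha}{\log(1/\alpha)}\le\frac{4\,\mathbb E_PU^2}{(\mathbb E_PU)^2}.$$

That paper leaves open the cost of learning the witness, growth optimality, the exact reverse information projection (RIPr) for continuous scores, and anytime-valid radii.

General theory now supplies tests with the optimal leading term for each fixed $P$ as $\alpha\downarrow0$ (§ 2). It does not give the price of not knowing $P$, and its limit is not uniform over inputs near the certification boundary. Since the unknown witness is a function, one might expect that price to be nonparametric. We show that it is the price of one real parameter.

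The paper has three results.

(i) *Exact bets.* We identify the RIPr factor of the undiscretized CDF certificate for every certifiable law (§ 4).

(ii) *A finite-sample test.* We bound the probability that the best bet in hindsight crosses a threshold. This yields a valid test, a cost bound for every certifiable law, and simultaneous certification of radii (§ 5).

(iii) *Optimality.* A lower bound for arbitrary certifiers matches this cost up to an additive constant (§ 6).

## 2 RELATED WORK

**Smoothing certificates.** The Gaussian certificate is due to Cohen et al. (2019), and its CDF form to Kumar et al. (2020). Voráček (2024) applies confidence sequences to hard labels. Our witnesses are continuum versions of the tangent witnesses of Anonymous (2026).

**Optimal stopping times.** Agrawal et al. (2026) give general lower and upper bounds, with a sharp leading constant as $\alpha\downarrow0$ and with the iterated-logarithm order of Farrell (1964) near the null. They leave higher-order optimality open. Shekhar (2025), Ramdas (2026) and Degenne & Serré (2026) also give first-order optimal tests, and this theory covers weakly compact nulls such as ours.

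The two closest results concern one-dimensional families of bets. Pollak (1978) introduced our minimax criterion. He obtained the term $\frac12\log\log(1/\alpha)$ for one-parameter exponential families with a compact set of alternatives separated from the null. For a bounded mean, Orabona (2026) determines the sum of the confidence and iterated-logarithm costs up to a factor $1+o(1)$, uniformly over alternatives. Theorem 5 has an additive $O(1)$ error, covers both limits jointly, and treats a null with an infinite-dimensional family of bets.

**Likelihood ratios.** Our statistic is an empirical likelihood ratio, whose fixed-sample limit theory for smooth functionals is well developed (Owen, 2001; Duchi et al., 2021). Finite-sample bounds are known for a mean (Orabona & Jun, 2024; Ming et al., 2026) and for conditional value-at-risk (Agrawal et al., 2021). They use finite-dimensional duals of the kind introduced by Honda & Takemura (2010). Larsson et al. (2025) prove that a log-optimal e-variable always exists, and Prop. 1 finds its form here.

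**Proof ideas.** We bound a Shtarkov integral by partitioning the class and tilting the sample law, as in Cesa-Bianchi & Lugosi (2001). Within each part we build a coupling from the tilted intensity, in the spirit of Lehec's (2013) proof of the Gaussian transport inequality. The coupling is a variant of the product-limit martingale of survival analysis.

## 3 THE EXACT CERTIFICATE AS A SEQUENTIAL TEST

Let $\varphi:\mathbb R^d\to[0,1]$ be a measurable score function. At an input $\boldsymbol x$ we observe $X_t=\varphi(\boldsymbol x+\boldsymbol\epsilon_t)$, with independent $\boldsymbol\epsilon_t\sim\mathcal N(\mathbf0,\sigma^2\boldsymbol I_d)$. The scores have law $P$ and CDF $F_P$. We want to certify that the smoothed score exceeds $\tau\in(0,1)$ throughout the $\ell_2$ ball of radius $r$.

Put $\rho=r/\sigma$ and assume $0<\rho\le\bar\rho$. The letters $c$ and $C$ denote positive constants that depend only on $(\bar\rho,\tau)$ and may change between occurrences. Define the concave map $T_\rho(u)=\Phi(\Phi^{-1}(u)+\rho)$ and its derivative $\ell(u)=\exp\{-\rho\Phi^{-1}(u)-\rho^2/2\}$, with $\ell(0)=\infty$ and $\ell(1)=0$. The *exact certificate* is

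$$\mathrm{Cert}(P)=1-\int_0^1T_\rho(F_P(x))\,dx.\tag{1}$$

By the Neyman–Pearson lemma, the score CDF at any point of the ball is at most $T_\rho\circ F_P$. Hence (1) lower-bounds the smoothed score there (Kumar et al., 2020).

This bound is attained. Let $q$ be the quantile function of $P$, and take $\varphi(\boldsymbol x+\boldsymbol\epsilon)=q(\Phi(\epsilon^{(1)}/\sigma))$, where $\epsilon^{(1)}$ is the first coordinate. This model has score law $P$, and shifting that coordinate by $-r$ gives the score CDF $T_\rho\circ F_P$. Thus (1) dominates every certificate computed from the score law, including NP, VC and discretized CDF. The laws that a non-robust model can produce, and the divergence from them, are

$$H=\{Q:\mathrm{Cert}(Q)\le\tau\},\qquad K(P)=\inf_{Q\in H}\mathrm{KL}(P\|Q).$$

A *level-$\alpha$ certifier* is a stopping time $T$ of the scores, possibly using an independent random seed, with $\mathbb P_Q(T<\infty)\le\alpha$ for every $Q\in H$. It certifies when it stops. This definition includes every sound procedure that reads only this score stream.

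## 4 EXACT RIPR BETS

For measurable $a:[0,1]\to[0,1]$ with $\int_0^1\ell(a(s))\,ds<\infty$, define the witness

$$U_a(x)=1-\tau-\int_0^1\Big[T_\rho(a(s))+\ell(a(s))\big(\mathbf 1\{x\le s\}-a(s)\big)\Big]ds.$$

It is absolutely continuous, with $U_a'=\ell(a)\ge0$. Let $D(a,u)=T_\rho(a)+\ell(a)(u-a)-T_\rho(u)\ge0$ be the tangent gap. Fubini's theorem gives

$$\mathbb E_QU_a=\mathrm{Cert}(Q)-\tau-\int_0^1D(a(x),F_Q(x))\,dx.\tag{2}$$

A *bet* is a function $e=1+\lambda U_a$, with stake $\lambda>0$, that is nonnegative on $[0,1]$.

**Proposition 1 (Exact projection).**

*(i) Every bet satisfies $e\le1/\tau$, $\lambda\le1/\tau$, and $\mathbb E_Qe\le1$ for all $Q\in H$. Moreover $\mathbb E_P\log e\le K(P)$ for every law $P$.*

*(ii) If $P\notin H$, then $K(P)>0$ and the infimum is attained at some $Q^\star\in H$. The ratio $dP/dQ^\star$ is a bet $e_P$ with $a=F_{Q^\star}$. In particular, $\mathbb E_P\log e_P=K(P)$.*

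The proof is in § A.1. The bound $\mathbb E_P\log e\le K(P)$ holds for any factor that is valid on $H$. So $e_P$ grows at least as fast as every factor of Anonymous (2026), including its oracle factors.

## 5 ANYTIME-VALID CERTIFICATION IN HINDSIGHT

Let $\widehat P_t$ be the empirical law of the first $t$ scores. Put $Z_0=0$ and

$$Z_t=tK(\widehat P_t)=\sup_{\text{bets }e}\ \sum_{i\le t}\log e(X_i).$$

The equality follows from Prop. 1, which also shows that $Z_t\le t\log(1/\tau)$ and that the supremum is attained when positive. In computing $K(\widehat P_t)$, any mass outside the sample can be moved to $0$. Thus $Z_t$ is the value of a convex program in at most $t+1$ weights.

Because the bet is chosen after the data, Ville's inequality does not apply. The following bound replaces it and is proved in § B and § C.

**Theorem 2 (Crossing bound).** *For every $Q\in H$, integer $N\ge1$ and $z\ge1$,*

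$$\mathbb P_Q\Big(\max_{N\le t\le2N}Z_t\ge z\Big)\le C\sqrt z\,\mathrm e^{-z}.$$

**The boundary.** Let $\alpha\le1/\mathrm e$. Choose positive weights $(\pi_k)_{k\ge0}$ with $\sum_k\pi_k\le1$ and $\pi_k/8\le\pi_{k+1}\le\pi_k$. For a constant $A\ge7$, set

$$b_k=\log\frac1{\alpha\pi_k},\qquad z_k=b_k+\tfrac12\log b_k+A.$$

Let $z(t)=z_k$ for the least $k$ with $t\le2^kz_k$. We certify at

$$T^\star=\inf\{t\ge1:Z_t\ge z(t)\}.$$

**Proposition 3 (Validity and cost).** *There is a choice of $A$, depending only on $(\bar\rho,\tau)$, for which $T^\star$ is a level-$\alpha$ certifier. For every $P\notin H$, with $k_P=\max\{0,\lceil\log_2(1/K(P))\rceil\}$,*

$$K(P)\,\mathbb E_PT^\star\le b_{k_P}+\tfrac12\log b_{k_P}+A+16+2\log(1/\tau).\tag{3}$$

*Proof.* We have $z_k\ge8$ and $0\le z_{k+1}-z_k\le\frac32\log8<4$. For $k\ge1$, the times assigned to $z_k$ are therefore covered by two intervals of the form $[N,2N]$. For $k=0$, a crossing requires $z_0/\log(1/\tau)\le t\le z_0$, so $C$ such intervals suffice. By Theorem 2, the false-certification probability is at most

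$$C\sum_k\sqrt{z_k}\,\mathrm e^{-z_k}\le C\sqrt{2+A}\,\mathrm e^{-A}\alpha,$$

which is at most $\alpha$ for large $A$.

Write $K=K(P)$ and $\bar z=z_{k_P}$. For $i=\lceil Kt/\bar z\rceil$ we have $t\le2^{k_P+i}z_{k_P+i}$, so $z(t)\le\bar z+4+4Kt/\bar z$. For $1\le t\le T^\star$,

$$\sum_{s\le t}\log e_P(X_s)\le Z_{t-1}+\log(1/\tau)\le z(t)+\log(1/\tau).$$

By Wald's identity, $w=K\,\mathbb E_P(T^\star\wedge n)$ satisfies $w\le\bar z+4+\log(1/\tau)+4w/\bar z$. Use $(1-4/\bar z)^{-1}\le1+8/\bar z$ and let $n\to\infty$. □

**A default choice.** The weights $\pi_k=1/\{2(k+3)\log^2(k+3)\}$ need no information about the input. They give

$$b_{k_P}=\log(2/\alpha)+\log(k_P+3)+2\log\log(k_P+3).$$

For fixed $P$, the leading term of $\mathbb E_PT^\star$ is then at most $\log(1/\alpha)/K(P)$, which is no larger than the oracle bound quoted in § 1.

**Proposition 4 (Simultaneous radii).** *Under any $P$, with probability at least $1-\alpha$, the following holds for all $t$ and all $\rho\in(0,\bar\rho]$: if $Z_t(\rho)\ge z(t)$, then $\mathrm{Cert}(P;\rho)>\tau$.*

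*Proof.* The null grows with $\rho$, so $Z_t(\rho)$ is nonincreasing in $\rho$, while $z(t)$ does not depend on $\rho$. Consider the crossing events at the radii for which $P$ is in the null. They are nested, and each has probability at most $\alpha$. By continuity of probability, so does their union. □

## 6 MINIMAX CERTIFICATION COST

**Theorem 5 (Optimal cost up to an additive constant).** *There is $\kappa_0>0$, depending only on $(\bar\rho,\tau)$, with the following property. Let $0<\alpha\le1/\mathrm e$ and $0<\kappa\le\kappa_0$ satisfy $\alpha\log\log(1/\kappa)\le1$. Put $\Lambda=\log(1/\alpha)+\log\log(1/\kappa)$. Then*

$$\Big|\ \inf_T\ \sup_{P:\,K(P)\ge\kappa}K(P)\,\mathbb E_PT\ -\ \Lambda-\tfrac12\log\Lambda\ \Big|\le C,$$

*where the infimum is over level-$\alpha$ certifiers. The upper bound does not need the condition $\alpha\log\log(1/\kappa)\le1$.*

*Proof.* Take $J=\lceil\log_2(1/\kappa)\rceil$ and $\pi_k=J/\{(J+k)(J+k+1)\}$. If $K(P)\ge\kappa$, then $k_P\le J$ and $\pi_{k_P}\ge1/(6J)$. Hence $b_{k_P}\le\Lambda+C$, and (3) gives the upper bound. The lower bound is proved in § D. □

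The lower bound already holds on one-parameter families, of either hard labels or continuous scores. Knowing such a family in advance would therefore improve the minimax value by at most a constant.

Some condition relating $\alpha$ and $\kappa$ is necessary. A certifier can stop at time zero with probability $\alpha/2$ and otherwise run at level $\alpha/2$. This saves an unbounded amount when $\alpha\Lambda\to\infty$. At $\alpha=10^{-3}$, our condition allows every $\kappa\ge\exp(-\mathrm e^{1000})$.

## 7 CONCLUSION

The strongest certificate available from a score law can be tested at the sampling cost of a one-parameter problem. A likelihood-ratio test attains the minimax cost up to an additive constant, including for inputs close to the certification boundary. The main remaining problem is to calibrate its boundary with a small explicit constant.

## A PROOFS FOR THE EXACT BETS

### A.1 PROOF OF PROP. 1

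(i) Validity on $H$ follows from (2). Since $T_\rho(u)\ge u$, every law with mean at most $\tau$ lies in $H$. Taking $Q=\mathrm{Bern}(\tau)$ gives $e\le e(1)\le1/\tau$. Taking $Q=\delta_0$ in (2) gives $U_a(0)\le-\tau$, so $\lambda\le1/\tau$. Finally, the variational formula for KL gives

$$\mathbb E_P\log e\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe\le\mathrm{KL}(P\|Q)\qquad(Q\in H).$$

(ii) The certificate is convex and weakly continuous, so $H$ is convex and weakly compact. By lower semicontinuity of KL, a minimizer $Q^\star$ exists, and $K(P)>0$.

The law $\frac\tau2P+(1-\frac\tau2)\delta_0$ is strictly feasible and has finite divergence. By the Lagrange multiplier theorem for convex programs, $Q^\star$ minimizes $\mathrm{KL}(P\|Q)+\lambda\,\mathrm{Cert}(Q)$ over all laws, for some $\lambda\ge0$. We have $\lambda>0$, since otherwise $Q^\star=P$. Complementary slackness then gives $\mathrm{Cert}(Q^\star)=\tau$.

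Put $a=F_{Q^\star}$. Replacing $Q^\star$ by $(1-s)Q^\star+s\delta_0$ raises the divergence by at most $-\log(1-s)$. Therefore

$$\lambda\int_0^1\{T_\rho(a+s(1-a))-T_\rho(a)\}\,dx\le-\log(1-s).$$

Divide by $s$ and let $s\downarrow0$. Difference quotients of a concave function converge monotonically, so $\lambda\int\ell(a)(1-a)\,dx\le1$. As $\ell$ is bounded on $[\frac12,1]$, the function $\ell(a)$ is integrable. Also $1+\lambda U_a(0)=1-\lambda\int\ell(a)(1-a)\,dx\ge0$. Thus $e_P=1+\lambda U_a$ is a bet, and $\mathbb E_{Q^\star}e_P=1$ by (2).

Now perturb $Q^\star$ to $(1+s\psi)Q^\star$, where $\psi$ is bounded and $\mathbb E_{Q^\star}\psi=0$. At $s=0$, the divergence has right derivative $-\mathbb E_P\psi$. By the same monotone convergence, the certificate has right derivative $\mathbb E_{Q^\star}[\psi U_a]$. Optimality for both $\psi$ and $-\psi$ gives $\mathbb E_P\psi=\mathbb E_{Q^\star}[\psi e_P]$. This identity also holds for constant $\psi$, so $P=e_PQ^\star$. □

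### A.2 CURVATURE OF THE CERTIFICATE

Put $\zeta(u)=\sqrt{1+\log(1/u)}$.

**Lemma 6 (Tangent gap).** *For $u\in(0,1)$, $a\in(0,1]$ and $\theta=\ell(a)/\ell(u)$,*

$$D(a,u)\ge c\,u(1-u)\ell(u)\min\{|\theta-1|,\ \zeta(u)(\theta-1)^2\}.$$

*Proof.* Let $w=\Phi^{-1}(u)$ and $a_s=\Phi(w-\rho^{-1}\log s)$, so that $\ell(a_s)=s\ell(u)$. Differentiating in $s$ gives

$$D(a,u)=\ell(u)\int_1^\theta(u-a_s)\,ds.$$

The Mills-ratio bounds give $(\operatorname{logit}\Phi)'(v)\ge c(1+|v|)$ for all $v$, and $1+|w|\ge c\,\zeta(u)$. Also $\rho^{-1}|\log s|\ge c\min\{|s-1|,1\}$. Hence the logits of $u$ and $a_s$ differ by at least $c\,\zeta(u)\min\{|s-1|,1\}$.

A logit change of size $b$ moves $u$ by at least $u(1-u)(1-\mathrm e^{-b})$. Therefore

$$|u-a_s|\ge c\,u(1-u)\min\{1,\zeta(u)|s-1|\}.$$

Since $u-a_s$ has the sign of $s-1$, integration proves the claim. □

## B A TRANSPORT INEQUALITY FOR MONOTONE BETS

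Fix a law $Q$ with CDF $F$ and quantile function $q$. Write $X_i=q(V_i)$, with $V_i$ independent and uniform on $(0,1)$. For a function $f$ of the score, put $f[u]=f(q(u))$. Since $q(u)>x$ exactly when $u>F(x)$, an absolutely continuous $f$ satisfies

$$f[u]=f(0)+\int_{\{F<u\}}f'(x)\,dx.\tag{4}$$

Fix $n$, set $B=1+1/\tau$, and define the Shtarkov integral of a class $\mathcal G$ by

$$S(\mathcal G)=\mathbb E_Q\sup_{f\in\mathcal G}\prod_{i\le n}f(X_i).$$

The suprema below are measurable, because the derivatives $f'$ lie in the separable space $L^1[0,1]$.

**Lemma 7 (Transport).** *Let $\mathcal G$ be a nonempty class of nondecreasing, absolutely continuous functions $f:[0,1]\to[0,B]$ with $\mathbb E_Qf=1$. Let $g\ge0$ be nondecreasing, with $g(u)\le f[u]$ for all $f\in\mathcal G$ and $u\in(0,1)$. Suppose $g\ge B/M$ on $[M/n,1)$, where $0<M<n$.*

*Then there is a nonnegative process $y(u)$, $0<u\le1$, with the following properties.*

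*(a) It is a martingale as $u$ decreases from $y(1)=1$, and $uy(u)$ is nondecreasing in $u$.*

*(b) $\operatorname{Var}y(u)=\int_u^1\varrho(v)\,dv$, where $0\le\varrho(v)\le2/\{nv^2g(v)\}$.*

*(c) With the integrand taken as zero where $F=0$,*

$$\log S(\mathcal G)\le2+\tfrac12\log M+\mathcal W,\qquad\mathcal W=\mathbb E\sup_{f\in\mathcal G}\ n\int_0^1F\{1-y(F)\}f'\,dx.$$

*Proof.* **The tilted sample.** Put $\Psi=\sup_f\prod_if[V_i]$ and $S=S(\mathcal G)\ge1$. Throughout this proof, give $(V_1,\dots,V_n)$ the density $\Psi/S$.

Reveal the points from largest to smallest, in the time scale $s=-\log u$. Let $k$ be the number of points not revealed before time $s$, and let $\boldsymbol v$ list the revealed points. Given $\boldsymbol v$, the probability that the remaining points all lie below $u$ is proportional to $\int_{(0,u)^k}\Psi$. Differentiating in $s$ shows that the next point has intensity $kh$, where

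$$h=\frac{\int_{(0,1)^{k-1}}\Psi(\boldsymbol v,u,uw_2,\dots,uw_k)\,dw}{\int_{(0,1)^k}\Psi(\boldsymbol v,uw_1,\dots,uw_k)\,dw}\ge1.$$

The inequality holds because $\Psi$ is nondecreasing in each coordinate.

A subscript $i$ will denote the value of a predictable process at the $i$th revealed point, so that $k_i=n-i+1$. The uniform sample has intensity $k$. Hence $\log(\Psi/S)=\sum_i\log h_i-\int k(h-1)\,ds$. Since $\mathbb E\int kh\,ds=n$,

$$\log S=\mathbb E\log\Psi-\mathbb E\sum_i\log h_i+n-\mathbb E\int k\,ds.\tag{5}$$

These expectations are finite, because $\Psi\log\Psi$ is bounded and $h\ge1$.

**The coupling.** We distribute a unit mass along the scan. Let $G$ be the mass not yet distributed, initially $1$. While $k\ge1$, define the predictable processes

$$\eta=\min\Big\{\frac1{kh},\ \frac2{nG_-\,g(u)}\Big\},\qquad\gamma=kh\eta\in(0,1].$$

Set $\gamma=0$ after the last point. The $i$th point receives mass $w_i=\eta_iG_{i-}$. Between points, mass is released continuously at rate $(1-\gamma)G$. While $k\ge1$, this is the Lipschitz equation $dG/ds=-(G-2kh/(ng))_+$, so the construction is well defined. The mass $G$ is positive before the last point and tends to zero after it.

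Regard $G$ as a function of $u$, and put $y(u)=G(u)/u$. If $\mathsf N$ counts the revealed points, then

$$dy=-y_-\eta\,(d\mathsf N-kh\,ds).$$

Since $y\le1/u$, this proves (a). Its predictable variation has rate $y^2\eta\gamma\le2y/\{nug(u)\}$ in $s$. Taking expectations proves (b).

**The cost of the coupling.** By (4), the integral of $f[u]$ against all the distributed mass is $1+\int F\{1-y(F)\}f'\,dx$. The values of $G$ at its jumps do not matter here, since the $V_i$ have densities. The continuously released mass contributes at least $\int gG(1-\gamma)\,ds$ to that integral.

Let $s_n$ be the time of the last point, and put

$$\Omega=\mathbb E\int_0^{s_n}\frac{1-\gamma}\eta\,ds.$$

Where $\gamma<1$ in this integral, $1/\eta=ngG/2$. Thus $2\Omega\le n\,\mathbb E\int gG(1-\gamma)\,ds\le nB$. Apply $\log b\le b-1$ to $nw_i$ times the value of $f$ at the $i$th point. Summing, maximizing over $f$ and taking expectations gives

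$$\mathbb E\log\Psi\le\mathbb E\sum_i\log\frac1{nw_i}+\mathcal W-2\Omega.\tag{6}$$

The definition of the weights gives

$$\sum_i\log\frac1{w_i}=\log n!+\sum_i\log\frac{h_i}{\gamma_i}+\int k(1-\gamma)\,ds+\sum_{i<n}(k_i-1)\log\frac1{1-\eta_i}.$$

Compensating sums over the points yields

$$\mathbb E\sum_i\log\frac1{\gamma_i}\le\mathbb E\int_0^{s_n}kh\,\frac{1-\gamma}\gamma\,ds=\Omega,\qquad\mathbb E\int k\gamma\,ds=\mathbb E\sum_ik_i\eta_i,$$

and, because $\eta\le1$,

$$\mathbb E\sum_i\eta_i=\mathbb E\int_0^{s_n}\gamma\,ds\ge\mathbb Es_n-\Omega.$$

For $0\le\eta\le1/k$ we have

$$(k-1)\log\frac1{1-\eta}-k\eta\le-\frac\eta2,$$

with the first term read as zero when $k=1$. Indeed, the left side is convex, vanishes at $0$, and equals $-\sum_{j\ge1}k^{-j}/\{j(j+1)\}\le-1/(2k)$ at $1/k$.

Substitute these relations and (6) into (5). With $n!\le\mathrm e\sqrt n(n/\mathrm e)^n$ and $s_n=-\log V_{\min}$, we obtain

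$$\log S\le1+\tfrac12\log n-\Omega-\tfrac12(\mathbb Es_n-\Omega)+\mathcal W\le1+\tfrac12\mathbb E\log(nV_{\min})+\mathcal W.$$

**The lowest point.** Moving one coordinate to the value $v$ multiplies $\Psi$ by at least $g(v)/B$. Integrating this inequality and using symmetry gives

$$\frac1n\ge\mathbb P\big(V_1\le u<\min_{i>1}V_i\big)\ge\frac1B\int_0^ug(v)\,dv\cdot\mathbb P(V_{\min}>u).$$

Hence $\mathbb P(nV_{\min}>bM)\le1/(b-1)$ for $b>1$. It follows that $\mathbb E\log(nV_{\min})\le\log M+2\log2$, which proves (c). □

## C PROOF OF THE CROSSING BOUND

Fix $Q\in H$, put $n=2N$, and keep the notation of § B.

### C.1 LOCALIZING THE BEST BET

With probability at least $1-10\mathrm e^{-z}$, every half-line $E$ contains at least $NQ(E)/2-z$ of the first $N$ scores. To see this, note that a failure on a lower half-line implies that, for some integer $k\ge0$ with $2(k+z)\le N$, at most $k$ of $V_1,\dots,V_N$ lie below $2(k+z)/N$. By Chernoff's bound this has probability at most

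$$\exp\{k-2(k+z)(1-1/\mathrm e)\}\le\mathrm e^{-z-k/4}.$$

Sum over $k$, and treat upper half-lines symmetrically.

Suppose that this event holds and that $z\le Z_t\le2z$ for some $t\in[N,n]$. Let $e$ attain $Z_t$. The function $(1+e)/2$ is also a bet, and $\log\frac{1+b}2-\frac12\log b\ge c(b-1)^2$ for $0<b\le1/\tau$. Optimality of $e$ therefore gives $\sum_{i\le t}(e(X_i)-1)^2\le Cz$.

Each superlevel set of $(e-1)^2$ is a disjoint union of two half-lines. Integrating the half-line bound over the levels gives

$$\tfrac N2\,\mathbb E_Q(e-1)^2-2z/\tau^2\le\sum_{i\le N}(e(X_i)-1)^2.$$

Hence $n\operatorname{Var}_Qe\le C_0z$ for a constant $C_0$.

### C.2 THE SHTARKOV INTEGRAL OF THE LOCALIZED BETS

Let $\mathcal G_R$ consist of the functions $f=e+1-\mathbb E_Qe$, where $e=1+\lambda U_a$ is a bet with

$$n(1-\mathbb E_Qe)\le R,\qquad n\operatorname{Var}_Qe\le C_0z.$$

Each member carries its pair $(\lambda,a)$. It has mean one under $Q$, values in $[0,B]$, and derivative $\lambda\ell(a)$.

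**Lemma 8 (One effective dimension).** *If $\beta\ge4B$, $\min\{R,z\}\ge\beta$ and $n\ge4B\beta$, then*

$$S(\mathcal G_R)\le\sqrt z\,\exp\{C(\beta+R/\sqrt\beta)\},$$

*where $C$ does not depend on $\beta$.*

The factor $\sqrt M$ in Lemma 7 is large when the bets nearly vanish on the lowest $M/n$ quantiles. The proof shows that the stakes of such bets lie in a correspondingly short interval, so the factor cancels.

*Proof.* On $\{0<F<1\}$, define the finite measures

$$m(dx)=nF(1-F)\ell(F)\,dx,\qquad m_f(dx)=nF(1-F)f'\,dx.$$

Write $m(w)=\int w\,dm$. Functions of $u$ inside these integrals are evaluated at $F(x)$. By (2) and Lemma 6, the ratio $\theta=\ell(a)/\ell(F)$ satisfies

$$\lambda\,m\big(\min\{|\theta-1|,\zeta\cdot(\theta-1)^2\}\big)\le CR.$$

The minimum dominates $(\sqrt\theta-1)^2$. Also $\theta\le2+2(\sqrt\theta-1)^2$ and $1\le2\theta+2(\sqrt\theta-1)^2$. Since $m_f=\lambda\theta m$, every bounded $w\ge0$ satisfies

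$$m_f(w)\le2\lambda m(w)+CR\|w\|_\infty,\qquad\lambda m(w)\le2m_f(w)+CR\|w\|_\infty.\tag{7}$$

Splitting according to which term attains the minimum, and using Cauchy–Schwarz, gives for every bounded $w$

$$|m_f(w)-\lambda m(w)|\le CR\|w\|_\infty+C\sqrt{R\lambda\,m(w^2/\zeta)}.\tag{8}$$

**Step 1: classes.** Put $u^\circ=1-1/(2B)$. Since $1\le f[u]+B(1-u)$, we have $f[u]\ge\frac12$ for $u\ge u^\circ$. By monotonicity and the variance bound, $f[u]<\frac12$ implies $nu\le4C_0z$.

Let $u_j=(1+1/\beta)^j/n$ for $j\ge0$. Assign $f$ to class $j$ if $j$ is the least index with $nu_jf[u_j]\ge\beta$. The index $0$ does not qualify. The first grid point at or above $u^\circ$ does qualify, and it is at most $1-1/(4B)$.

Until Step 6, fix a nonempty class $j$. Write $u_-=u_{j-1}$, $u_+=u_j$ and $M=nu_+$. Then

$$4\le M\le Cz,\qquad f[u_-]\le2R/M,\qquad f[u_+]\ge\beta/M.$$

For the upper bound on $M$, minimality gives $nu_-<2\beta$ or $f[u_-]<\frac12$.

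Let $\bar\lambda$ be the supremum of the stakes in the class. Choose a member $f_*$ with stake $\lambda_*\ge\bar\lambda/2$. Let $L\ge2$ be the least power of two for which $Lu_-\ge1$ or $f_*[Lu_-]\ge1/L$. We claim that

$$L\le2M,\qquad LM\le Cz,\qquad\int_{\{u_-\le F<1\}}\frac{f_*'}{nF}\,dx\le\frac C{ML}.\tag{9}$$

The first bound holds because every power of two that is at least $M$ qualifies. The other two are immediate if $L=2$. If $L\ge4$, then $f_*[Lu_-/2]<2/L\le\frac12$. This gives the second bound, and splitting the integral at $F=Lu_-/2$ gives the third.

**Step 2: the range of stakes.** Take $w=\mathbf 1\{u_-\le F<1\}/(nF)$ and $\nu_j=m(w)$. By (4),

$$1=\int_0^{u_-}f[u]\,du+(1-u_-)f[u_-]+m_f(w).$$

Thus $|m_f(w)-1|\le2R/M$. By (7) for $f_*$ and (9), we have $\bar\lambda m(w^2)\le C/(ML)+CR/M^2$. Hence (8) shows that every stake in the class satisfies

$$|\lambda\nu_j-1|\le\omega:=C\Big(\frac RM+\sqrt{\frac R{ML}}\Big).$$

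Call the class *pinned* if $M\ge C_1R$, where $C_1$ is large enough to force $\omega\le\frac12$. In a pinned class, $\lambda\nu_j\in[\frac12,\frac32]$.

In any class, the stakes lie in $[(1-2\omega)\bar\lambda,\bar\lambda]$. Divide the class into *cells* by stake intervals of width $\bar\lambda/(R\sqrt z)$. By (9), the number of cells is at most

$$1+2\omega R\sqrt z\le CR^2\sqrt{z/(ML)}.\tag{10}$$

**Step 3: a common lower bound.** Let $g(u)$ be the infimum of $f[u]$ over the class. We claim that $f_*[u]\le C_2\{g(u)+R/M\}$ for all $u$.

This is immediate if the class is not pinned, if $u\le u_-$, or if $u\ge u^\circ$. Otherwise take $w=\mathbf 1\{u_-\le F<u\}/\{nF(1-F)\}$. Then $\|w\|_\infty\le C/M$ and $m_f(w)=f[u]-f[u_-]$. Stakes in a pinned class differ by a factor of at most three, so (7) gives $m_{f_*}(w)\le12m_f(w)+CR/M$ for every member $f$. This proves the claim.

With $\varepsilon=2C_2R/M$, we conclude that

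$$f_*[u]>\varepsilon\quad\Longrightarrow\quad g(u)\ge c\,f_*[u].\tag{11}$$

**Step 4: varying the witness.** Apply Lemma 7 to one nonempty cell, with this $g$ and $M$. Property (b) gives $\operatorname{Var}y(u_+)\le2/\beta$. Property (a) gives $y(u_-)\le(1+1/\beta)y(u_+)$, so

$$\mathbb Ey(u_-)^2\le(1+1/\beta)\,\mathbb E[y(u_-)y(u_+)]=(1+1/\beta)\,\mathbb Ey(u_+)^2\le1+4/\beta.$$

Let $I=[u_-,1-\beta/n]$. Put $Y(u)=(1-y(u))/(1-u)$ on $I$, and $Y=0$ elsewhere. Then

$$\mathbb E\|Y\|_\infty^2\le C/\beta.\tag{12}$$

On $[u_-,u^\circ]$, this is Doob's inequality. Above $u^\circ$ we have $g\ge\frac12$, so $\operatorname{Var}y(u)\le C(1-u)/n$. Doob's inequality then bounds the contribution of a block $b\le1-u\le2b$ by $C/(nb)$. Summing over $b=2^i\beta/n$ proves (12).

Put $\chi(u)=nu(1-u)\,\mathbb EY(u)^2$. Property (b) and the variance bound at $u_-$ give

$$\chi(u)\le\frac{2u}{1-u}\int_u^1\frac{dv}{v^2g(v)}\le\frac2{g(u+)},\qquad\chi(u)\le\frac{CM}\beta.$$

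We claim that

$$\int_{\{F\in I\}}\frac{\chi(F)}{\zeta(F)}f_*'\,dx\le C\big(R/\beta+\sqrt{\log L}\big).\tag{13}$$

The set $\{f_*\le\varepsilon\}$ contributes at most $C\varepsilon M/\beta\le CR/\beta$. The set $\{F\ge u^\circ\}$ contributes at most $4B$. At each remaining $x$, (11) applies to every $v>F(x)$.

First consider the remaining $x$ in a window $u'\le F\le u''$, where $u''=\min\{Lu',1\}$. The function $u/\zeta(u)$ is increasing, and $\int_{\{F<v\}}f_*'\,dx\le f_*[v]$. By Fubini's theorem, the window contributes at most

$$C\int_{u'}^1\frac{v\wedge u''}{\zeta(v\wedge u'')}\,\frac{dv}{v^2}\le C\{\zeta(u')-\zeta(u'')+1\}\le C\sqrt{\log L}.$$

Use this for $u'=u_-$ and $u'=1/L$. What is left has $Lu_-<F<1/L$. There $f_*\ge1/L$, $\chi(F)\le C/f_*$ and $\zeta(F)\ge\sqrt{\log L}$. Its contribution is at most $C\log(BL)/\sqrt{\log L}$, which proves (13).

Apply (7) to $f_*$ with $w=\mathbb EY^2/\zeta$. By (12) and (13), $\bar\lambda\,\mathbb Em(Y^2/\zeta)\le C(R/\beta+\sqrt{\log L})$. Define $\mathcal R=\sup_f|m_f(Y)-\lambda m(Y)|$, with the supremum over the whole class. Then (8), (12) and Jensen's inequality give

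$$\mathbb E\mathcal R\le C\big\{R/\sqrt\beta+\sqrt R(\log L)^{1/4}\big\}.\tag{14}$$

**Step 5: varying the stake.** Let $\bar f_*(v)=v^{-1}\int_0^vf_*[u]\,du$. Orthogonality of martingale increments and (4) give

$$\mathbb E\,m_{f_*}(Y)^2=\int_{u_-}^1\Gamma(v)^2\varrho(v)\,dv,\qquad\Gamma(v)=n\int_{\{F\in I,\,F<v\}}Ff_*'\,dx\le nv\{f_*[v]-\bar f_*(v)\}.$$

Where $v<u_+$ and $f_*[v]\le\varepsilon$, we have $\Gamma(v)\le CR$. That set contributes at most $CR^2\operatorname{Var}y(u_-)\le CR^2$. Elsewhere $g(v)\ge cf_*[v]/R$, either by (11) or because $g(v)\ge\beta/M$. The contribution of the rest is therefore at most

$$CRn\int_{\{f_*[v]>0\}}\frac{(f_*[v]-\bar f_*(v))^2}{f_*[v]}\,dv.$$

The set where $f_*[v]<\frac12$ has length at most $4\operatorname{Var}_Qf_*$, and the integrand is at most $\frac12$ there. On its complement, use Hardy's inequality, which gives $\int(f_*[v]-\bar f_*(v))^2dv\le9\operatorname{Var}_Qf_*$. Altogether, $\mathbb E\,m_{f_*}(Y)^2\le CR^2z$.

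By (14) and $L\le Cz$, it follows that

$$\bar\lambda\,\mathbb E|m(Y)|\le2\,\mathbb E|m_{f_*}(Y)|+2\,\mathbb E\mathcal R\le CR\sqrt z.$$

Now $\mathbb Em(Y)=0$, and the stakes in the cell vary by at most $\bar\lambda/(R\sqrt z)$. Hence

$$\mathbb E\sup_{f\in\text{cell}}m_f(Y)\le C+\mathbb E\mathcal R.$$

This bounds the part of $\mathcal W$ with $F\in I$. The part with $F<u_-$ is at most $nu_-f[u_-]\le\beta$. For $F>u':=1-\beta/n$, property (a) gives $F\{1-y(F)\}\le1-u'y(u')$. The right side is nonnegative with mean $\beta/n$, so this part contributes at most $B\beta$.

Lemma 7 and (10) now give

$$S(\text{class }j)\le CR^2\sqrt{z/L}\,\exp\big\{C\big(\beta+R/\sqrt\beta+\sqrt R(\log L)^{1/4}\big)\big\}.$$

We have $\sqrt R(\log L)^{1/4}\le R/\sqrt\beta+\sqrt{\beta\log L}$ and $C\sqrt{\beta\log L}\le\frac14\log L+C^2\beta$. Powers of $R$ are absorbed using $\log R\le\beta+R/\sqrt\beta$. Thus

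$$S(\text{class }j)\le\sqrt z\,L^{-1/4}\exp\{C(\beta+R/\sqrt\beta)\}.\tag{15}$$

**Step 6: summing the classes.** Write $M_j$ and $L_j$ for the parameters of class $j$, and let $i$ be the largest index of a nonempty class. We claim that

$$L_j\ge c\min\{M_j/R,\ M_i/M_j\}.\tag{16}$$

This is trivial if class $j$ is not pinned. Otherwise class $i$ is pinned too. Let $f$ be a member of class $i$, with stake $\lambda$. Since $\nu_i\le\nu_j$, Step 2 gives $\lambda_*\le3\lambda$.

For $w=\mathbf 1\{F<u_{i-1}\}$ we have $m_f(w)\le nu_{i-1}f[u_{i-1}]\le\beta$. Two applications of (7) give $m_{f_*}(w)\le CR$. Since $nF(1-F)\ge cM_j$ on $\{u_{j-1}\le F<u_{i-1}\}$, it follows that $f_*[u_{i-1}]\le CR/M_j$.

If $L_j\le M_i/M_j$, then $L_ju_{j-1}\le u_{i-1}<1$, and the definition of $L_j$ gives $1/L_j\le CR/M_j$. This proves (16).

Because $M_j=(1+1/\beta)^j$, summing two geometric series gives $\sum_jL_j^{-1/4}\le C\beta R^{1/4}$. Summing (15) completes the proof. □

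### C.3 PROOF OF THEOREM 2

Fix $\beta\ge4B$ so large that the constant in Lemma 8 satisfies $C/\sqrt\beta\le\tau/8$. By enlarging the constant in the theorem, we may assume that $z$ exceeds any fixed constant. A crossing requires $n\ge z/\log(1/\tau)$, so we may assume $z\ge\beta$ and $n\ge4B\beta$.

Suppose that the half-line event of § C.1 holds and that $z\le Z_t\le2z$ for some $t\in[N,n]$. Let $e$ attain $Z_t$, and put $\delta=1-\mathbb E_Qe\in[0,1]$ and $i=\lfloor n\delta\rfloor$. Then $f=e+\delta$ belongs to $\mathcal G_{\beta+i}$, and $f\ge(1+\tau\delta)e$. Therefore

$$\sum_{s\le t}\log f(X_s)\ge z+t\tau\delta/2\ge z+\tau i/4.$$

The process $\sup_{f\in\mathcal G_R}\prod_{s\le t}f(X_s)$ is a supremum of $Q$-martingales, and hence a submartingale. Doob's inequality and Lemma 8 give

$$\mathbb P_Q\big(\exists t\in[N,n]:z\le Z_t\le2z\big)\le10\mathrm e^{-z}+\sum_{i\ge0}S(\mathcal G_{\beta+i})\,\mathrm e^{-z-\tau i/4}\le C\sqrt z\,\mathrm e^{-z}.$$

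Apply this at $z,2z,4z,\dots$ and sum. □

## D PROOF OF THE LOWER BOUND

We use the Bayes reduction of Pollak (1978), with a prior spread over logarithmic scales as in Orabona (2026).

**A one-parameter family.** Let $Q$ be a nondegenerate law with $\mathrm{Cert}(Q)=\tau$ and $\int_0^1\ell(F_Q)\,dx<\infty$. One example is $\mathrm{Bern}(p)$ with $p=T_\rho(\tau)$. Another is any boundary law whose density on $[0,1]$ is bounded away from zero.

Put $W=U_{F_Q}/\|U_{F_Q}\|_\infty$. Then $\mathbb E_QW=0$ by (2), and $v=\mathbb E_QW^2>0$. For $0<b\le\frac12$, let $P_b=(1+bW)Q$. The function $1+bW$ is a bet, so Prop. 1(i) gives

$$K(P_b)=\mathrm{KL}(P_b\|Q)\ge b^2v/3.$$

If $\kappa\le(v/12)^2$, then $K(P_b)\ge\kappa$ for all $b\in[\kappa^{1/4}/2,1/2]$. In the Bernoulli case $v\ge p(1-p)\ge c$, which defines $\kappa_0$. Let $\Pi$ be the law under which $\log b$ is uniform on this range. The range has logarithmic length $J=\frac14\log(1/\kappa)$.

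**Level sets of the likelihood.** For any finite sample, put $\phi(b)=\sum_i\log(1+bW(X_i))$ and $\Sigma=\sum_iW(X_i)^2$. Then $\phi(0)=0$, and $\frac49\Sigma\le-\phi''\le4\Sigma$ on $[0,\frac12]$.

Suppose that $k\le\phi\le k+1$ on an interval $[b,b']$, where $k\ge1$ and $0<b<b'$. Comparing the midpoint with the endpoints gives $\Sigma(b'-b)^2\le18$. The mean value theorem gives $\phi'(0)\le1/(b'-b)+4\Sigma b'$. Therefore

$$k\le\phi(b)\le b\phi'(0)\le\frac{73\,bb'}{(b'-b)^2},\qquad\text{so}\qquad\log\frac{b'}b\le\frac{b'-b}{\sqrt{bb'}}\le\sqrt{73/k}.$$

By concavity, $\{k\le\phi\le k+1\}$ consists of at most two intervals. Summing over the integers $1\le k\le s$ gives, for every sample and every $s\ge1$,

$$\int\mathrm e^{\phi(b)}\mathbf 1\{\phi(b)\le s\}\,\Pi(db)\le\mathrm e+\frac{C\mathrm e^s}{J\sqrt s}.\tag{17}$$

**Change of measure.** Let $T$ be a level-$\alpha$ certifier. We may assume that its supremum in Theorem 5 is finite. Draw $b$ from $\Pi$, draw the scores from $P_b$, and let $\xi$ be the value of $\phi(b)$ at time $T$. Wald's identity gives

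$$\mathbb E\xi=\int K(P_b)\,\mathbb E_{P_b}T\ \Pi(db).$$

Changing measure at $T$ gives

$$\mathbb P(\xi\le s)=\mathbb E_Q\Big[\mathbf 1\{T<\infty\}\int\mathrm e^{\phi(b)}\mathbf 1\{\phi(b)\le s\}\,\Pi(db)\Big].$$

This is at most $\alpha\mathrm e^s$ for every $s$. For $s\ge1$, it is also at most $\alpha$ times the right side of (17). With $s_*=\Lambda+\frac12\log\Lambda$, we obtain

$$\mathbb E\xi\ge s_*-\int_{-\infty}^{s_*}\mathbb P(\xi\le s)\,ds\ge s_*-\mathrm e\,\alpha s_*-\frac{C\alpha\,\mathrm e^{s_*}}{J\sqrt{s_*}}.$$

The assumption $\alpha\log\log(1/\kappa)\le1$ bounds $\alpha s_*$ by a constant. Also $\alpha\mathrm e^{s_*}=4J\sqrt\Lambda$. Hence $\mathbb E\xi\ge s_*-C$. The supremum in Theorem 5 is at least this average, which completes its proof. □

## E LIMITATIONS

The constant $A$ is independent of the score law, the sample size and $\alpha$. We have not computed it, and the proof would give a large value. We therefore make no claim of an empirical speedup at conventional error levels. Cost here counts model evaluations and excludes the time needed to compute $Z_t$.

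The crossing bound uses independent, identically distributed scores, as fresh smoothing noise provides. Predictable betting remains valid under weaker conditional assumptions. Optimality is among procedures that read one scalar score stream at the given input, so it does not cover gradients, adaptively placed queries or joint multiclass decisions.
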